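# The Least Size of a Riccati Equation for Variational Problems with Jointly Varying Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study normal extremals of the generalized problem of Bolza in $\mathbb R^n$ with a $C^2$-Hamiltonian and jointly varying endpoints. The standard sufficiency test, an $n\times n$ Riccati equation with a boundary inequality, can fail although the accessory problem is positive. Assuming this positivity, we prove that the test can be made to succeed by adjoining $k$ constant states if and only if $k\ge\kappa$. Here $\kappa$ is the largest value of index plus nullity of the accessory problem when its final endpoint is twisted by a complex number of modulus one. Neither controllability nor the strengthened Legendre-Clebsch condition is used. For integrands convex in the velocity, $\kappa$ is also the least number of parameters in a nondegenerate $C^2$ family of verification functions. If in addition the linearized system is controllable, the $n\times n$ test holds exactly when the extremal minimizes all cyclic repetitions of the problem locally, with a uniform quadratic growth constant.

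*Mathematics Subject Classification.* 49K15, 49N10, 34C10, 15A63

*Key Words and Phrases:* Generalized Bolza problem, joint endpoints, accessory problem, Riccati equation, index, frequency condition, verification function, periodic problem.

## 1 Introduction

We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } J(x)=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\quad\text{subject to }\phi(x(0),x(1))=0,$$

where $x:[0,1]\to\mathbb R^n$ is absolutely continuous and $L$ may take the value $+\infty$. Its Hamiltonian is $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. Let $(\bar x,\bar p)$ be a *normal extremal* near which $H(t,\cdot,\cdot)$ is $C^2$. That is, with $\bar\xi=(\bar x(0),\bar x(1))$ and some multiplier $\bar\gamma$,

$$\dot{\bar x}=\bar H_p,\qquad -\dot{\bar p}=\bar H_x,\qquad (\bar p(0),-\bar p(1))=\nabla(\ell+\bar\gamma^T\phi)(\bar\xi),\tag{1.1}$$

where a bar denotes evaluation along the extremal. Set

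$$A=\bar H_{px},\quad R=\bar H_{pp},\quad P=\bar H_{xx},\quad \Gamma=\nabla^2(\ell+\bar\gamma^T\phi)(\bar\xi),\quad E=\ker\nabla\phi(\bar\xi),$$

and write $X[w]=w^*Xw$. The *accessory problem* is that of minimizing

$$J_2(\eta)=\tfrac12\Gamma[(\eta(0),\eta(1))]+\tfrac12\int_0^1\big(R[v]-P[\eta]\big)dt\tag{1.2}$$

subject to $\dot\eta=A\eta+Rv$ and $(\eta(0),\eta(1))\in E$. We call $J_2$ *positive* if $J_2(\eta)>0$ for every such $\eta\not\equiv0$.

Zeidan [15, Theorem 4.1] proved that, under a Weierstrass condition, $\bar x$ is a strong local minimum when the equation

$$\dot W+A^TW+WA+WRW+P=0\tag{$\mathcal R$}$$

has a symmetric solution on $[0,1]$ such that

$$B_W:=\Gamma+\begin{bmatrix}-W(0)&0\\0&W(1)\end{bmatrix}\quad\text{is positive definite on }E.\tag{1.3}$$

The same boundary inequality is used for constrained control problems in [8]. For separated endpoints, and under a normality hypothesis, this test is equivalent to the coercivity of $J_2$ [15, Theorem 4.2]. For joint endpoints it is pointed out in [15, Section 4] that the test is only sufficient. The usual remedy is to adjoin a constant copy of $x(0)$ to the state, which separates the endpoints and leads to matrices of size $2n$ (see [5], [6]).

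Two questions arise. What property does $(\mathcal R)$, (1.3) express? When it fails, how many states must really be adjoined?

Our purpose is to answer both. For $\lambda\in\mathbb C$ with $|\lambda|=1$, allow $\eta$ to be complex and replace $\eta(1)$ by $\lambda^{-1}\eta(1)$ in the endpoint cost and constraint of (1.2). Let $\nu(\lambda)$ be the index plus the nullity of the resulting Hermitian form, and set

$$\kappa=\max_{|\lambda|=1}\nu(\lambda).$$

We show that, *if $J_2$ is positive, the least number of states to be adjoined is exactly $\kappa$*, and that these states can be taken to be linear functions of $x(0)$. The same number is the least possible number of nonpositive eigenvalues of $B_W$ on $E$. In particular, the test of [15] succeeds if and only if $\kappa=0$.

For each $\lambda$, the twisted form is positive on some subspace of codimension $\nu(\lambda)$. This subspace is complex and moves with $\lambda$. The main point is that a single set of $\kappa$ real conditions serves for all $\lambda$. As a consequence, $\kappa$ is not additive: arbitrarily many independent problems, each needing an extra state, may share one (Example 5.1).

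The closest earlier work concerns periodic problems. There, twisted indices were introduced by Bott [3]; see [1] for index formulas under general boundary conditions. The relation between periodic solutions of $(\mathcal R)$, Floquet multipliers and optimality over repeated periods was studied by Yakubovich [14] and by Wang and Speyer [11]. Optimality over one period is treated in [2] and [4]. Our case $k=0$ extends the frequency condition to general endpoints, and its proof adapts Rantzer's proof [10] of the Kalman-Yakubovich-Popov lemma.

We know of no earlier determination of the least $k$. The algebraic step, Propositions 3.1 and 3.2, has two relatives. Ran and Rodman [9] express the size of indefinite factorizations of a matrix polynomial through its extreme inertia, but their factors depend on the frequency. The results of Woerdeman [13] and of Li and Sze [7] on higher-rank numerical ranges produce complex isotropic subspaces from eigenvalue counts.

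Section 2 reduces the accessory problem to finite dimensions. The main theorem is proved in Section 3. Its meaning for the nonlinear problem (P) is given in Section 4, and periodic problems are discussed in Section 5.

## 2 Preliminary Results

In Sections 2 and 3, $A,R,P$ are arbitrary real integrable $n\times n$ matrix functions, with $R$ and $P$ symmetric and $R\ge0$ a.e. The last condition is automatic for (P), since $H$ is convex in $p$. The matrix $\Gamma$ is real symmetric, and $E$ is any subspace of $\mathbb R^{2n}$, with elements $\xi=(a,b)$. The complexification of a real space $V$ is $V_{\mathbb C}$, and $\mathbb T$ is the unit circle.

A *variation* is an absolutely continuous $\eta:[0,1]\to\mathbb C^n$ such that $\dot\eta=A\eta+Rv$ for some $v\in L^\infty$. The number

$$\mathcal I(\eta)=\int_0^1\big(R[v]-P[\eta]\big)dt$$

does not depend on the choice of $v$. Let $D\subset\mathbb R^{2n}$ be the space of endpoint pairs of real variations. The system is *controllable* if $D=\mathbb R^{2n}$.

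**Definition 2.1.** Let $\lambda\in\mathbb T$. A variation $\eta$ is *$\lambda$-admissible* if $\xi_\lambda(\eta):=(\eta(0),\lambda^{-1}\eta(1))\in E_{\mathbb C}$. For such $\eta$ set

$$J^\lambda(\eta)=\Gamma[\xi_\lambda(\eta)]+\mathcal I(\eta).$$

We denote by $\nu(\lambda)$ the supremum of the dimensions of complex spaces of $\lambda$-admissible variations on which $J^\lambda\le0$, and by $\kappa$ the supremum of $\nu$ over $\mathbb T$.

Thus $J_2$ is positive if and only if $\nu(1)=0$. In that case $\kappa\le n$, because for variations with $\eta(0)=0$ neither admissibility nor $J^\lambda$ depends on $\lambda$.

For $k\ge0$, let $\hat A,\hat R,\hat P$ be the matrices of size $n+k$ obtained by bordering $A,R,P$ with zeros.

**Definition 2.2.** A *certificate of order $k$* consists of a real $k\times2n$ matrix $K$ and a real symmetric solution on $[0,1]$ of

$$\dot{\hat W}+\hat A^T\hat W+\hat W\hat A+\hat W\hat R\hat W+\hat P=0\tag{$\mathcal R_k$}$$

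such that

$$\Gamma[\xi]+\hat W(1)[(b,K\xi)]-\hat W(0)[(a,K\xi)]>0\quad\text{for all }0\ne\xi=(a,b)\in E.\tag{2.1}$$

This is the test $(\mathcal R)$, (1.3) for the equivalent problem with $k$ additional states $y$, subject to $\dot y=0$ and $y(0)=y(1)=K(x(0),x(1))$.

The upper left $n\times n$ block $W$ of $\hat W$ solves $(\mathcal R)$. For a variation $\eta$ and a constant $y\in\mathbb C^k$, let $\zeta=(\eta,y)$ and let $\pi$ consist of the first $n$ components of $\hat W\zeta$. Differentiating $\hat W[\zeta]$ gives the Picone identity

$$\mathcal I(\eta)=\hat W(1)[\zeta(1)]-\hat W(0)[\zeta(0)]+\int_0^1R[v-\pi]\,dt.\tag{2.2}$$

The first two lemmas are of a familiar kind. We prove them to show that no controllability is needed.

**Lemma 2.1.** *Let $W_0,W_1$ be real symmetric matrices of size $n+k$ such that*

$$W_0[(\eta(0),y)]+\mathcal I(\eta)-W_1[(\eta(1),y)]>0\tag{2.3}$$

*for all real variations $\eta$ and $y\in\mathbb R^k$ with $(\eta(0),y)\ne0$. Then the solution of $(\mathcal R_k)$ with $\hat W(0)=W_0$ exists on $[0,1]$, and $\hat W(1)>W_1$.*

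*Proof.* Solve $\dot U=\hat AU+\hat RV$, $-\dot V=\hat A^TV+\hat PU$ with $U(0)=I$, $V(0)=W_0$. Then $U^TV$ is symmetric. For $c\neq0$, the function $\zeta=Uc$ has the form $(\eta,y)$, where $y$ is constant and $\eta$ is a variation whose control $v$ consists of the first $n$ components of $Vc$. Moreover,

$$W_0[c]+\int_0^\tau\big(R[v]-P[\eta]\big)dt=\zeta(\tau)^TV(\tau)c.\tag{2.4}$$

If $\zeta(\tau)=0$, then $y=0$, and replacing $\eta$ by $0$ on $[\tau,1]$ makes the left side of (2.3) vanish. This is impossible. Hence $U$ is invertible on $[0,1]$, and $\hat W=VU^{-1}$ solves $(\mathcal R_k)$. Finally, (2.3) and (2.4) with $\tau=1$ give $(\hat W(1)-W_1)[U(1)c]>0$. ∎

**Lemma 2.2.** *Assume that $\mathcal I(\eta)>0$ for all nonzero variations vanishing at both endpoints. Then each variation is uniquely a sum $\eta=\eta_1+\eta_0$, where $\eta_0$ vanishes at both endpoints and $\eta_1$ is the first component of a solution of*

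$$\dot\eta_1=A\eta_1+Rq,\qquad-\dot q=A^Tq+P\eta_1.\tag{2.5}$$

*Furthermore, there is a real quadratic form $S$ on $D$ such that*

$$\mathcal I(\eta)=S[(\eta(0),\eta(1))]+\mathcal I(\eta_0).$$

*Proof.* It suffices to treat real variations. For a solution of (2.5) and any variation $\eta$, the bilinear form of $\mathcal I$ satisfies

$$\mathcal I(\eta_1,\eta)=q(1)^T\eta(1)-q(0)^T\eta(0).\tag{2.6}$$

Consider the map $e(\eta_1,q)=(\eta_1(0),\eta_1(1))$ from the $2n$-dimensional solution space of (2.5) into $D$. On $\ker e$, (2.6) gives $\mathcal I(\eta_1)=0$, so that $\eta_1\equiv0$. Then (2.6) shows that $(-q(0),q(1))\perp D$, and this vector determines the solution. Therefore $\dim\ker e\le2n-\dim D$, and $e$ is onto $D$.

Thus each element of $D$ is the endpoint pair of a unique $\eta_1$. Define $S$ there to be $\mathcal I(\eta_1)$. By (2.6), $\mathcal I(\eta_1,\eta_0)=0$. ∎

In the situation of Lemma 2.2, $J^\lambda$ is the direct sum of a positive definite form and of

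$$F_\lambda[\xi]=\Gamma[\xi]+S[(a,\lambda b)]\tag{2.7}$$

on $E_\lambda=\{\xi\in E_{\mathbb C}:(a,\lambda b)\in D_{\mathbb C}\}$. Hence $\nu(\lambda)$ is the number of nonpositive eigenvalues of $F_\lambda$ on $E_\lambda$. The next result removes the dependence of the domain on $\lambda$.

**Lemma 2.3.** *If $J_2$ is positive, then $S$ extends to a real quadratic form on $\mathbb R^{2n}$ such that, on $E_{\mathbb C}$, the form $F_1$ is positive definite and each $F_\lambda$ has at most $\kappa$ nonpositive eigenvalues.*

*Proof.* Take any extension of $S$ and add $\rho|\Pi\,\cdot|^2$, where $\Pi$ is the orthogonal projection onto $D^\perp$. This gives forms

$$F^\rho_\lambda[\xi]=F^0_\lambda[\xi]+\rho|\Pi(a,\lambda b)|^2.$$

Fix $\lambda_0$. Choose a subspace $V$ of codimension $\nu(\lambda_0)$ in $E_{\lambda_0}$ on which $F^0_{\lambda_0}$ is positive definite, and a complement $V'$ of $E_{\lambda_0}$ in $E_{\mathbb C}$. For large $\rho$, the form $F^\rho_{\lambda_0}$ is positive definite on $V\oplus V'$. Otherwise unit vectors of $V\oplus V'$ with $F^\rho_{\lambda_0}\le0$ would accumulate, as $\rho\to\infty$, at a unit vector of $V$ with $F^0_{\lambda_0}\le0$.

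This positivity persists for $\lambda$ near $\lambda_0$ and for all larger $\rho$. By compactness of $\mathbb T$, one $\rho$ serves for all $\lambda$. Since $\nu(1)=0$, it can be chosen so that also $F^\rho_1>0$. ∎

We end the section with a version of the Kalman-Yakubovich-Popov lemma for two linear relations. The method of proof is that of [10].

**Lemma 2.4.** *Let $q_1,q_2$ be real quadratic forms on subspaces $E^1,E^2$ of $\mathbb R^d\times\mathbb R^d$. Suppose that*

$$q_1[(\alpha,\lambda\beta)]+q_2[(\alpha,\beta)]>0$$

*whenever $\lambda\in\mathbb T$, $0\ne(\alpha,\beta)\in E^2_{\mathbb C}$ and $(\alpha,\lambda\beta)\in E^1_{\mathbb C}$. Then there are real symmetric $W_0,W_1$ such that $q_1+W_0[\alpha]-W_1[\beta]$ is positive definite on $E^1$, and $q_2-W_0[\alpha]+W_1[\beta]$ is positive definite on $E^2$.*

*Proof.* Suppose not. As $W_0,W_1$ vary, these pairs of forms fill an affine space which misses the open cone of positive definite pairs. By separation, there are real positive semidefinite matrices $\Sigma_1,\Sigma_2$ of size $2d$, not both zero, with ranges in $E^1,E^2$, which have the same diagonal $d\times d$ blocks and satisfy

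$$\operatorname{tr}(q_1\Sigma_1)+\operatorname{tr}(q_2\Sigma_2)\le0.\tag{2.8}$$

Write $\Sigma_i=Z_iZ_i^T$ with $Z_i$ square, and let $X_i,Y_i$ be the upper and lower halves of $Z_i$. Then $X_1X_1^T=X_2X_2^T$ and $Y_1Y_1^T=Y_2Y_2^T$. After multiplying $Z_2$ on the right by an orthogonal matrix, we have $X_1=X_2$ and $Y_1=Y_2O$ with $O$ orthogonal.

Let $(e_j)$ be an orthonormal basis of $\mathbb C^{2d}$ with $Oe_j=\lambda_je_j$. Then $\lambda_j\in\mathbb T$ and

$$(\alpha_j,\beta_j):=Z_2e_j\in E^2_{\mathbb C},\qquad(\alpha_j,\lambda_j\beta_j)=Z_1e_j\in E^1_{\mathbb C}.$$

The left side of (2.8) equals $\sum_j\big(q_1[Z_1e_j]+q_2[Z_2e_j]\big)$. The hypothesis forces all $(\alpha_j,\beta_j)$ to vanish. Hence $\Sigma_1=\Sigma_2=0$, a contradiction. ∎

## 3 The Least Order of a Certificate

The following is the main result of the paper.

**Theorem 3.1.** *If a certificate of some order exists, then $J_2$ is positive. Conversely, assume that $J_2$ is positive. Then for each integer $k\ge0$ the following are equivalent.*

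1. *$\nu(\lambda)\le k$ for all $\lambda\in\mathbb T$.*
2. *Equation $(\mathcal R)$ has a real symmetric solution $W$ on $[0,1]$ such that $B_W$ has at most $k$ nonpositive eigenvalues on $E$.*
3. *There is a certificate of order $k$.*
4. *There is a certificate of order $k$ in which $K(a,b)=K_0a$ for a $k\times n$ matrix $K_0$.*

*In particular, the least size of the Riccati equation in a certificate is $n+\kappa$.*

**Corollary 3.1.** *The system $(\mathcal R)$, (1.3) is solvable if and only if $J^\lambda$ is positive definite for every $\lambda\in\mathbb T$.*

**Remark 3.1.** For separated endpoint costs and constraints, $E_{\mathbb C}$ and $\Gamma[\cdot]$ are invariant under $(a,b)\mapsto(a,\lambda b)$, so $\nu$ is constant. Corollary 3.1 then reduces to the equivalence of positivity with $(\mathcal R)$, (1.3), without the normality hypothesis of [15, Theorem 4.2].

For joint endpoints every value $0\le\kappa\le n$ occurs. Take $\mathcal I=\int|\dot\eta|^2$ and $\Gamma=0$, with $\eta_i(1)=-\eta_i(0)$ for $i\le k$ and zero endpoints for $i>k$. Then $\nu(-1)=k$, and $\nu=0$ elsewhere.

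The proof of the theorem rests on two algebraic propositions. On $\mathbb R^{2N}$, with elements $w=(x,p)$, let $\Omega(w,w')=p^Tx'-x^Tp'$. On $\mathbb C^{2N}$ define the Hermitian form

$$\sigma[w]=i(p^*x-x^*p).$$

It has $N$ positive and $N$ negative eigenvalues. A real subspace $\Lambda$ is *isotropic* if $\Omega$ vanishes on it. In that case $\sigma$ vanishes on $\Lambda_{\mathbb C}$.

**Proposition 3.1.** *Let $h$ be a real quadratic form on $\mathbb R^{2N}$ and let $0\le k\le N$. Suppose that $h+s\sigma$ has at least $N-k$ positive eigenvalues for every $s\in\mathbb R$. Then $h$ is positive definite on a real isotropic subspace of dimension at least $N-k$.*

*Proof.* Each form in the compact family $h\cos\theta+\sigma\sin\theta$, $|\theta|\le\pi/2$, has at least $N-k$ positive eigenvalues. Hence the hypothesis holds for all $h'$ near $h$.

Define the Hamiltonian matrix $\mathsf H$ by $h'(w,w')=\Omega(w,\mathsf Hw')$. The discriminant of its characteristic polynomial is a nonzero polynomial in $h'$. We can therefore choose $h'$ near $h$ so that $h-h'$ is positive definite and $\mathsf H$ has simple eigenvalues. These are nonzero, since the characteristic polynomial is even. It suffices to find an isotropic subspace of dimension at least $N-k$ on which $h'\ge0$.

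We use the simplest case of Williamson's normal form [12]. Write

$$\mathbb R^{2N}=V_0\oplus V_1\oplus\dots\oplus V_r,$$

where $V_0$ corresponds to the eigenvalues off the imaginary axis, and each other $V_j$ is the plane belonging to a pair of imaginary eigenvalues. Eigenvectors of $\mathsf H$ are $\Omega$-orthogonal unless their eigenvalues sum to zero. The decomposition is thus orthogonal for both $\Omega$ and $h'$.

The stable subspace $\Lambda_0\subset V_0$ of $\mathsf H$ has dimension $N-r$. It is isotropic and invariant, so $h'$ vanishes on it. Consequently $h'+s\sigma$ has at most $N-r$ positive eigenvalues on $(V_0)_{\mathbb C}$.

On $V_j$, $j\ge1$, the form $h'$ is definite. In suitable symplectic coordinates it equals $\mu_j(x_j^2+p_j^2)$ with $\mu_j\neq0$, and in these coordinates $h'+s\sigma$ has the eigenvalues $\mu_j\pm s$. Counting positive eigenvalues, we obtain from the hypothesis

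$$\#\{j:\mu_j\le-s\}-\#\{j:\mu_j>s\}\le k\qquad\text{for all }s\ge0.\tag{3.1}$$

List the absolute values of the negative $\mu_j$ as $m_1^-\ge m_2^-\ge\cdots$, and the positive $\mu_j$ as $m_1^+\ge m_2^+\ge\cdots$. Taking $s=m_i^-$ in (3.1) shows that, for $i>k$, the number $m_{i-k}^+$ exists and exceeds $m_i^-$. For each such $i$, pair the plane $V_j$ of $m_i^-$ with the plane $V_l$ of $m_{i-k}^+$. In $V_j\oplus V_l$ the two-dimensional subspace

$$x_l=x_j,\qquad p_l=-p_j$$

is isotropic, and on it $h'=(m_{i-k}^+-m_i^-)(x_j^2+p_j^2)\ge0$.

Take the sum of $\Lambda_0$, of these subspaces, and of one line in each unpaired positive plane. This sum is isotropic, and $h'\ge0$ on it. At most $k$ negative planes are unpaired, so its dimension is at least $N-k$. ∎

**Proposition 3.2.** *Let $T$ be a real $N\times N$ matrix, and set*

$$G_\lambda[x]=|x|^2+2\operatorname{Re}\big((\lambda-1)x^*Tx\big),\qquad x\in\mathbb C^N.$$

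*If each $G_\lambda$, $\lambda\in\mathbb T$, has at most $k$ nonpositive eigenvalues, then there is a real subspace $X$ of codimension at most $k$ such that all $G_\lambda$ are positive definite on $X_{\mathbb C}$.*

*Proof.* We may assume that $k\le N$. The points of $\mathbb T\setminus\{1\}$ are $\lambda=(s+i)/(s-i)$ with $s\in\mathbb R$, and

$$(s^2+1)G_\lambda=s^2I+2isB+C=:\Phi_s,\qquad B=T-T^T,\quad C=I-2(T+T^T).$$

Define $h[(x,p)]=C[x]-|p+Bx|^2$. Since $B$ is real and skew-symmetric, expanding the square gives

$$(h+s\sigma)[(x,p)]=\Phi_s[x]-|p+Bx-isx|^2.\tag{3.2}$$

Thus $h+s\sigma$ has as many positive eigenvalues as $\Phi_s$, hence at least $N-k$.

Let $\Lambda$ be the subspace given by Proposition 3.1, and let $X$ be its image under $(x,p)\mapsto x$. This projection is injective on $\Lambda$, because $h[(0,p)]\le0$. So $\dim X\ge N-k$. For $0\ne x\in X_{\mathbb C}$, choose $w=(x,p)\in\Lambda_{\mathbb C}$. Then $\sigma[w]=0$, and (3.2) yields $\Phi_s[x]\ge h[w]>0$ for all $s$. The remaining form $G_1$ is the identity. ∎

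*Proof of Theorem 3.1.* Suppose that a certificate exists. Let $\eta$ be $1$-admissible with endpoint pair $\xi$, and use (2.2) with $y=K\xi$. Then $J^1(\eta)$ is the left side of (2.1) plus $\int R[v-\pi]\,dt$, so it is nonnegative. If it vanishes, then $\xi=0$, $y=0$ and $Rv=RW\eta$. Hence $\dot\eta=(A+RW)\eta$ with $\eta(0)=0$, and $\eta\equiv0$. Thus $J_2$ is positive.

The implication (4) ⇒ (3) is trivial.

(3) ⇒ (2). For the upper left block $W$ of $\hat W$, (2.1) shows that $B_W$ is positive definite on $E\cap\ker K$.

(2) ⇒ (1). Since $|\lambda|=1$, identity (2.2) with no additional states gives

$$J^\lambda(\eta)=B_W[\xi_\lambda(\eta)]+\int_0^1R[v-W\eta]\,dt.$$

Let $E^+\subset E$ have codimension at most $k$, with $B_W$ positive definite on it. As above, $J^\lambda$ is positive definite on the variations with $\xi_\lambda(\eta)\in E^+_{\mathbb C}$. Therefore $\nu(\lambda)\le k$.

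(1) ⇒ (4). Extend $S$ as in Lemma 2.3, and let $S_{01}$ be its upper right $n\times n$ block. On $E_{\mathbb C}$,

$$F_\lambda[\xi]=F_1[\xi]+2\operatorname{Re}\big((\lambda-1)a^*S_{01}b\big).$$

We first construct $K_0$. Let $E''=\{\xi\in E:a=0\}$, and let $E'$ be its $F_1$-orthogonal complement in $E$. Choose real $F_1$-orthonormal coordinates $x$ on $E'$ and $u$ on $E''$. Since $a$ depends only on $x$, there are real matrices $T',T''$ with $a^*S_{01}b=x^*T'x+x^*T''u$. Using $|\lambda-1|^2=-2\operatorname{Re}(\lambda-1)$, we find

$$F_\lambda[\xi]=\big|u+(\lambda^{-1}-1)T''^Tx\big|^2+G_\lambda[x],$$

where $G_\lambda$ is the form of Proposition 3.2 for $T=T'+T''T''^T$. Hence each $G_\lambda$ has at most $k$ nonpositive eigenvalues.

Let $X\subset E'$ be the subspace given by that proposition. The map $\xi\mapsto a$ is injective on $E'$, so $X=\{\xi\in E':K_0a=0\}$ for some real $k\times n$ matrix $K_0$. Together with $F_1>0$, this gives

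$$F_\lambda[\xi]>0\qquad\text{whenever }\lambda\in\mathbb T,\quad0\ne\xi\in E_{\mathbb C},\quad(\lambda-1)K_0a=0.\tag{3.3}$$

Next apply Lemma 2.4, with $d=n+k$, to

$$\begin{aligned}
E^1&=\{((a,y),(b,y)):a,b\in\mathbb R^n,\ y\in\mathbb R^k\},&q_1&=S[(a,b)],\\
E^2&=\{((a,K_0a),(b,K_0a)):(a,b)\in E\},&q_2&=\Gamma[(a,b)].
\end{aligned}$$

Its hypothesis is exactly (3.3). Let $W_0,W_1$ be the resulting matrices. By Lemma 2.2, $\mathcal I(\eta)\ge S[(\eta(0),\eta(1))]$, so the positivity on $E^1$ implies (2.3). Lemma 2.1 then gives a solution of $(\mathcal R_k)$ with $\hat W(0)=W_0$ and $\hat W(1)>W_1$. The positivity on $E^2$ now implies (2.1) with $K\xi=K_0a$. ∎

**Remark 3.2.** Nothing is gained by giving the additional states linear dynamics $\dot y=C_1(t)\eta+C_2(t)y$ with integrable coefficients. Keep the cost unchanged, and constrain the endpoints of $(\eta,y)$ to any subspace $\hat E$ which projects onto $E$. Suppose that the enlarged problem passes the test $(\mathcal R)$, (1.3). By Corollary 3.1, its twisted forms are positive definite.

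A space of dimension $\nu$ on which $J^\lambda\le0$, together with an arbitrary $y(0)$, gives a space of pairs $(\eta,y)$ of dimension $\nu+k$ with nonpositive cost. Membership in $\hat E_{\mathbb C}$ imposes at most $2k$ further conditions. Hence $\nu+k\le2k$, and again $k\ge\kappa$.

For a controllable system, $\kappa$ can be read from the transition matrix $\Psi=(\Psi_{ij})_{i,j=1,2}$ of (2.5) over $[0,1]$.

**Corollary 3.2.** *Assume that the system is controllable and that $J_2$ is positive. Then $\Psi_{12}$ is invertible, and $\nu(\lambda)$ is the number of nonpositive eigenvalues on $E_{\mathbb C}$ of*

$$\Gamma[\xi]+a^*\Psi_{12}^{-1}\Psi_{11}a+b^*\Psi_{22}\Psi_{12}^{-1}b-2\operatorname{Re}\big(\lambda\,a^*\Psi_{12}^{-1}b\big).$$

*In particular, $(\mathcal R)$, (1.3) is solvable if and only if*

$$\Gamma[\xi]+a^*\Psi_{12}^{-1}\Psi_{11}a+b^*\Psi_{22}\Psi_{12}^{-1}b>2\big|a^*\Psi_{12}^{-1}b\big|\qquad\text{for all }0\ne\xi\in E_{\mathbb C}.$$

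*Proof.* The map $e$ in the proof of Lemma 2.2 is now bijective, so $\Psi_{12}$ is invertible. For the solution of (2.5) with endpoints $(a,b)$ we have $q(0)=\Psi_{12}^{-1}(b-\Psi_{11}a)$, and $q(1)=\Psi_{22}\Psi_{12}^{-1}b$ when $a=0$. By (2.6), these formulas give the blocks of the symmetric matrix $S$. Insert them in (2.7). For the last assertion, minimize over $\lambda$ and use Corollary 3.1. ∎

The positivity of $J_2$ cannot be dropped from the implication (1) ⇒ (2).

**Example 3.1.** Let $n=1$, $A=P=0$, $R=1$, $E=\mathbb R^2$ and $\Gamma=-I$. Lemma 2.2 applies with $S[(a,b)]=|b-a|^2$. Thus $F_\lambda[\xi]=-2\operatorname{Re}(\lambda a^*b)$, and $\nu\equiv1$. The solutions of $(\mathcal R)$ on $[0,1]$ are $W(t)=w/(1+tw)$ with $w>-1$. For each of them,

$$B_W=-\operatorname{diag}\big(1+w,\ (1+w)^{-1}\big)$$

has two negative eigenvalues.

## 4 Verification Functions for (P)

We return to the nonlinear problem. Throughout this section, $(\bar x,\bar p,\bar\gamma)$ satisfies (1.1), and the following hypotheses of [15] hold for some $\varepsilon>0$.

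$(\mathcal L)$ The integrand $L$ is Lebesgue-Borel measurable, and $L(t,x,\cdot)$ is convex and lower semicontinuous for $|x-\bar x(t)|<\varepsilon$.

$(H_2)$ The function $H(t,\cdot,\cdot)$ is $C^2$ on the $\varepsilon$-ball about $(\bar x(t),\bar p(t))$, with derivatives measurable in $t$. Along the extremal, $H$, $\nabla H$ and $\nabla^2H$ are integrable. The map $w(\cdot)\mapsto\nabla^2H(\cdot,w(\cdot))$ is continuous at $(\bar x,\bar p)$ from $L^\infty$ to $L^1$. The functions $\ell,\phi$ are $C^2$ near $\bar\xi$, and $\nabla\phi(\bar\xi)$ is surjective.

We shall use the following special case of [15, Theorem 3.1].

(N) *Under these hypotheses, let $\bar x$ be a strong local minimum, that is, a local minimum in the uniform norm. If there is no endpoint constraint, or if the linearized system is controllable, then $J_2\ge0$.*

A field of extremals, or a solution of the Hamilton-Jacobi inequality, bounds the integral from below by a function of $x(1)$ minus a function of $x(0)$. With a family of fields, one may choose the field according to the endpoints of the competing arc. This leads to the following notion.

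**Definition 4.1.** A *nondegenerate verification family with $k$ parameters* consists of $C^2$ functions $Q_i(x,y)$ defined near $(\bar x(i),0)\in\mathbb R^n\times\mathbb R^k$, $i=0,1$, and a $C^2$ map $\psi$ from a neighborhood of $\bar\xi$ into $\mathbb R^k$. We require that $\nabla_xQ_i(\bar x(i),0)=\bar p(i)$, that $\psi(\bar\xi)=0$, and that the following hold.

(i) For all arcs $x$ uniformly near $\bar x$ and all $y$ near $0$,

$$\int_0^1L(t,x,\dot x)\,dt\ge Q_1(x(1),y)-Q_0(x(0),y),$$

with equality for $x=\bar x$, $y=0$.

(ii) For some $c_0>0$, the function

$$\Theta(\xi)=\ell(\xi)+Q_1(b,\psi(\xi))-Q_0(a,\psi(\xi))$$

satisfies $\Theta(\xi)\ge\Theta(\bar\xi)+c_0|\xi-\bar\xi|^2$ for all $\xi=(a,b)$ near $\bar\xi$ with $\phi(\xi)=0$.

Such a family proves strong local minimality, since $J(x)\ge\Theta(x(0),x(1))\ge\Theta(\bar\xi)=J(\bar x)$.

**Theorem 4.1.** *Assume $(\mathcal L)$ and $(H_2)$. A nondegenerate verification family with $k$ parameters exists if and only if $J_2$ is positive and $k\ge\kappa$. It can then be chosen so that (i) holds with an additional term $\bar\varepsilon\|x-\bar x\|_2^2$ on the right, where $\bar\varepsilon>0$.*

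*Proof.* Suppose that a family is given. Set $W_i=\nabla^2Q_i(\bar x(i),0)$ and $K=\nabla\psi(\bar\xi)$. Taking $x=\bar x$ in (i) shows that $\nabla_yQ_0(\bar x(0),0)$ and $\nabla_yQ_1(\bar x(1),0)$ have a common value $\bar q$.

By (1.1), the gradient of $\Theta+\bar\gamma^T\phi$ vanishes at $\bar\xi$. In its Hessian the terms containing $\nabla^2\psi$ cancel. Since $\nabla\phi(\bar\xi)$ is surjective, (ii) is equivalent to

$$\Gamma[\xi]+W_1[(b,K\xi)]-W_0[(a,K\xi)]>0\qquad\text{for }0\ne\xi\in E.\tag{4.1}$$

Consider the problem in the states $(x,y)$ with free endpoints, endpoint cost $Q_0(x(0),y(0))-Q_1(x(1),y(1))$, and integrand equal to $L$ if $\dot y=0$ and to $+\infty$ otherwise. Its Hamiltonian is $H$. By (i), $(\bar x,0)$ is a strong local minimum, and it is a normal extremal with costate $(\bar p,\bar q)$. By (N), the left side of (2.3) is nonnegative.

Replace $W_0$ by $W_0+\delta I$, with $\delta>0$ so small that (4.1) persists. Then (2.3) holds, and Lemma 2.1 provides a certificate of order $k$. By Theorem 3.1, $J_2$ is positive and $k\ge\kappa$.

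Conversely, suppose that $J_2$ is positive and $k\ge\kappa$, and let $(K,\hat W)$ be a certificate of order $k$. We follow the Hamilton-Jacobi method of [15, Section 4]. For $0<\delta<\varepsilon$, let $\omega_\delta(t)$ be the maximum of

$$\big|\nabla^2H(t,w)-\nabla^2H(t,\bar x(t),\bar p(t))\big|\quad\text{over}\quad|w-(\bar x(t),\bar p(t))|\le\delta.$$

Applying $(H_2)$ to a measurable selection of maximizers gives $\|\omega_\delta\|_1\to0$ as $\delta\to0$.

Put $c=1+(1+\|\hat W\|_\infty)^2$. Let $\hat W_\delta$ solve $(\mathcal R_k)$ with the right side replaced by $-(c\,\omega_\delta+\delta)I$, and with $\hat W_\delta(0)=\hat W(0)$. By continuous dependence, $\hat W_\delta$ exists on $[0,1]$ for small $\delta$ and tends uniformly to $\hat W$. Fix $\delta$ so that $\|\hat W_\delta-\hat W\|_\infty\le1$ and $\hat W_\delta$ satisfies (2.1).

With $\zeta=(x-\bar x(t),y)$, define

$$Q(t,x,y)=\int_0^t\bar L\,ds+\bar p(t)^T(x-\bar x(t))+\tfrac12\hat W_\delta(t)[\zeta].$$

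Here $\bar L=\bar p^T\dot{\bar x}-\bar H$, by $(\mathcal L)$ and (1.1). Let $\pi$ consist of the first $n$ components of $\hat W_\delta\zeta$, so that $|x-\bar x|^2+|\pi|^2\le c|\zeta|^2$. Along an arc with $c|\zeta|^2\le\delta^2$, use the inequality $L\ge(\bar p+\pi)^T\dot x-H(t,x,\bar p+\pi)$, then (1.1) and Taylor's formula. This gives

$$\begin{aligned}
L-\frac{d}{dt}Q&\ge-\big(H(t,x,\bar p+\pi)-\bar H-\bar H_x^T(x-\bar x)-\bar H_p^T\pi\big)-\tfrac12\dot{\hat W}_\delta[\zeta]\\
&\ge\tfrac12(c\,\omega_\delta+\delta)|\zeta|^2-\tfrac12c\,\omega_\delta|\zeta|^2=\tfrac\delta2|\zeta|^2.
\end{aligned}$$

Integration yields (i) for $Q_i=Q(i,\cdot,\cdot)$, with the additional term and $\bar\varepsilon=\delta/2$. For $\psi(\xi)=K(\xi-\bar\xi)$, condition (4.1) is (2.1) for $\hat W_\delta$. Hence (ii) holds. ∎

When $k=0$, the argument does not use the fact that the two endpoints in $\ell$ and $\phi$ belong to the same arc. It therefore applies to the *cyclic problems*

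$$(\mathrm P^m)\qquad\text{minimize }J_{(m)}=\sum_{j=1}^m\Big(\ell(x_{j+1}(0),x_j(1))+\int_0^1L(t,x_j,\dot x_j)\,dt\Big)$$

subject to $\phi(x_{j+1}(0),x_j(1))=0$ for $j=1,\dots,m$, where $x_{m+1}=x_1$. For controllable systems, this accounts completely for the gap in the test $(\mathcal R)$, (1.3).

**Theorem 4.2.** *Assume $(\mathcal L)$, $(H_2)$, and that the linearized system is controllable. Then $(\mathcal R)$, (1.3) is solvable if and only if there is $\bar\varepsilon>0$ with the following property. For every $m\ge1$ there is $\delta_m>0$ such that*

$$J_{(m)}(x_1,\dots,x_m)\ge mJ(\bar x)+\bar\varepsilon\sum_{j=1}^m\|x_j-\bar x\|_2^2\tag{4.2}$$

*for all tuples admissible for $(\mathrm P^m)$ with $\max_j\|x_j-\bar x\|_\infty<\delta_m$. In that case $\delta_m$ can be taken independent of $m$.*

*Proof.* If $(\mathcal R)$, (1.3) is solvable, Theorems 3.1 and 4.1 provide a family with no parameters. Sum the strengthened inequality (i) over $j$ and regroup the terms. This gives

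$$J_{(m)}\ge\sum_j\Theta(x_{j+1}(0),x_j(1))+\bar\varepsilon\sum_j\|x_j-\bar x\|_2^2.$$

By (ii), inequality (4.2) follows, in a neighborhood whose radius does not depend on $m$.

Conversely, assume (4.2). Apply (N) to $(\mathrm P^m)$ with $L$ replaced by $L-\bar\varepsilon|x-\bar x(t)|^2$, at the extremal formed by $m$ copies of $(\bar x,\bar p,\bar\gamma)$. We obtain

$$\sum_j\big(\Gamma[(\eta_{j+1}(0),\eta_j(1))]+\mathcal I(\eta_j)\big)\ge2\bar\varepsilon\sum_j\|\eta_j\|_2^2$$

whenever all pairs $(\eta_{j+1}(0),\eta_j(1))$ lie in $E$. The inequality extends to complex variations.

If $\lambda^m=1$ and $\eta$ is $\lambda$-admissible, the choice $\eta_j=\lambda^j\eta$ gives

$$J^\lambda(\eta)\ge2\bar\varepsilon\|\eta\|_2^2.\tag{4.3}$$

Now let $\lambda\in\mathbb T$ be arbitrary, and let $\xi_\lambda(\eta)=(a,b)\in E_{\mathbb C}$. By controllability there is a variation $\tilde\eta$ with endpoints $(0,b)$. For roots of unity $\lambda_l\to\lambda$, the variations $\eta+(\lambda_l-\lambda)\tilde\eta$ are $\lambda_l$-admissible. Passing to the limit proves (4.3) for $\lambda$, and Corollary 3.1 applies. ∎

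**Remark 4.1.** Controllability is needed for the converse. Let $\mathsf J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and take

$$H=\alpha\,p^T\mathsf Jx+\tfrac12|x|^2,\qquad \ell=0,\qquad x(0)=x(1),\qquad\bar x=\bar p=0,$$

with $\alpha/\pi$ irrational. Only the zero tuple has finite cost in $(\mathrm P^m)$, so (4.2) holds. However, $\nu(e^{i\alpha})=1$.

## 5 Application to Periodic Problems

Let $E=\{(a,a):a\in\mathbb R^n\}$ and $\Gamma=0$. Then $\lambda$-admissibility means $\eta(1)=\lambda\eta(0)$, and the eigenvalues of $\Psi$ are the Floquet multipliers.

**Corollary 5.1.** *In this setting, assume that the system is controllable and that $J_2$ is positive. Then the least order $\kappa$ of a certificate satisfies*

$$\max_{\lambda\in\mathbb T}\dim\ker(\Psi-\lambda I)\ \le\ \kappa\ \le\sum_{\lambda\in\mathbb T,\ \operatorname{Im}\lambda\ge0}\dim\ker(\Psi-\lambda I).$$

*Proof.* By (2.6), the vector $(a,a)$ lies in the kernel of $F_\lambda$ exactly when the solution of (2.5) with endpoints $(a,\lambda a)$ satisfies $q(1)=\lambda q(0)$. So the nullity of $F_\lambda$ is $\dim\ker(\Psi-\lambda I)$, which gives the lower bound.

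The ordered eigenvalues of $F_\lambda$ are continuous in $\lambda$ and positive at $\lambda=1$. Each one that is nonpositive at a point of the upper half circle must therefore vanish somewhere on that half circle. Complex conjugation gives $\nu(\lambda^{-1})=\nu(\lambda)$, and the upper bound follows. ∎

In particular, $\kappa=0$ exactly when no multiplier lies on $\mathbb T$, in agreement with the frequency condition of [14]. The next example shows that $\kappa$ can be as small as $1$ or as large as $n$ when all multipliers lie on $\mathbb T$.

**Example 5.1.** Let $n=2m$ and $0<\beta_j<\alpha_j\le\pi$. Consider $m$ independent planar problems,

$$\text{minimize }\ \frac12\sum_{j=1}^m\int_0^1\big(|\dot x_j-\alpha_j\mathsf Jx_j|^2-\beta_j^2|x_j|^2\big)dt,\qquad x_j(0)=x_j(1)\in\mathbb R^2,$$

at the extremal $\bar x=\bar p=0$.

Let $e_j^\pm$ be unit eigenvectors of $\mathsf J$ in the $j$-th plane, with eigenvalues $\pm i$. For $\lambda=e^{i\theta}$, the functions $e^{i(\theta+2\pi l)t}e_j^\pm$, $l\in\mathbb Z$, diagonalize $J^\lambda$. The corresponding values are

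$$(\theta+2\pi l\mp\alpha_j)^2-\beta_j^2.$$

Hence $\nu(\lambda)$ counts how many of the $2m$ closed arcs $\{e^{i\theta}:|\theta\mp\alpha_j|\le\beta_j\}$ contain $\lambda$. None of them contains $1$. So $J_2$ is positive, and $\kappa$ is the largest number of these arcs having a common point.

If all $\alpha_j=\pi$, then $\kappa=n$, and the doubling of the state cannot be improved.

If $\alpha_j=j\pi/(m+1)$ and $\beta_j=\pi/(3m+3)$, the arcs are disjoint and $\kappa=1$. Each planar problem, taken alone, fails the test $(\mathcal R)$, (1.3) and needs one additional state. By Theorem 3.1, a single additional state, a linear function of $(x_1(0),\dots,x_m(0))$, suffices for all $m$ problems together.

## References

1. A. Agrachev, S. Baranzini and I. Beschastnyi, *Index theorems for graph-parametrized optimal control problems*, Nonlinearity, **36** (2023), 2792-2838.

2. J. Allwright and R. Vinter, *Second order conditions for periodic optimal control problems*, Control Cybernet., **34** (2005), 617-643.

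3. R. Bott, *On the iteration of closed geodesics and the Sturm intersection theory*, Comm. Pure Appl. Math., **9** (1956), 171-206.

4. M. Fenucci, *A complete theory of local minimizers for periodic variational problems*, arXiv:2610.39811 (2026).

5. R. Hilscher and V. Zeidan, *Applications of time scale symplectic systems without normality*, J. Math. Anal. Appl., **340** (2008), 451-465.

6. W. Kratz, *Quadratic functionals in variational analysis and control theory*, Akademie Verlag, Berlin, 1995.

7. C.-K. Li and N.-S. Sze, *Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations*, Proc. Amer. Math. Soc., **136** (2008), 3013-3023.

8. H. Maurer and S. Pickenhain, *Second-order sufficient conditions for control problems with mixed control-state constraints*, J. Optim. Theory Appl., **86** (1995), 649-667.

9. A.C.M. Ran and L. Rodman, *Factorization of matrix polynomials with symmetries*, SIAM J. Matrix Anal. Appl., **15** (1994), 845-864.

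10. A. Rantzer, *On the Kalman-Yakubovich-Popov lemma*, Systems Control Lett., **28** (1996), 7-10.

11. Q. Wang and J.L. Speyer, *Necessary and sufficient conditions for local optimality of a periodic process*, SIAM J. Control Optim., **28** (1990), 482-497.

12. J. Williamson, *On the algebraic problem concerning the normal forms of linear dynamical systems*, Amer. J. Math., **58** (1936), 141-163.

13. H.J. Woerdeman, *The higher rank numerical range is convex*, Linear Multilinear Algebra, **56** (2008), 65-67.

14. V.A. Yakubovich, *A linear-quadratic optimization problem and the frequency theorem for periodic systems. I*, Siberian Math. J., **27** (1986), 614-630.

15. V. Zeidan, *New second-order optimality conditions for variational problems with $C^2$-Hamiltonians*, SIAM J. Control Optim., **40** (2001), 577-609.
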